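# Worst-Case Complexity of the Multi-Step Bundle Method with an Untuned Model Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarullin's multi-step bundle method minimizes a convex function with an $L$-Lipschitz gradient at the rate $c_0/k$. The constant depends on the diameter of a level set, but not on the model parameter $\gamma\in(0,L]$ or the bundle size $r$. We study the number of iterations needed for accuracy $\varepsilon$, uniformly in $\gamma$, when only the initial distance to a solution is bounded. If the lifting parameter $l$ is sufficiently small relative to $\varepsilon$ and the dimension is at least $r+2$, this number is $\varepsilon^{-\Theta(r)}$ for small $\varepsilon$. For fixed $l$, $r$ and dimension $n\ge2$, its logarithm has exact order $(l/\varepsilon)^{n/(2n+2)}$ as $\varepsilon\to0$. In the latter case the best uniform rate is $l(\ln k)^{-2-2/n}$.

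**Keywords:** bundle method, multi-step methods, lower bounds, convergence rate, convex separation

## 1 Introduction

Bundle methods (e.g. [11]) build each iterate from information collected at earlier ones. Yarullin [14] proposed a variant that stores up to $r$ points instead of cutting planes. At step $k$ these points are lifted above the graph of $f$ by $l/k^2$. They are then moved inside the epigraph toward the lowest point of a quadratic model with curvature $\gamma$.

Theorem 1 of [14] gives $f(x_k)-f^*\le c_0/k$. No tuning of $\gamma$ is needed, since one $c_0$ serves all $\gamma\in(0,L]$ and all $r$. However, $c_0$ depends on the diameter of a level set. For the gradient method, the corresponding constant depends on the initial distance $R$ to the solution set instead.

This paper shows how much is lost when the diameter is replaced by $R$. Normalize $L=R=1$, and let $N(\varepsilon)$ be the worst-case iteration count over all $\gamma\in(0,1]$. Theorem 1 below states that, for $n\ge2$ and $\varepsilon\le1/2$,
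$$\ln N(\varepsilon)\le Cr\ln\frac{1+l}{\varepsilon}+C_n\Big(\frac l\varepsilon\Big)^{n/(2n+2)}.$$
Both terms are necessary.

- **Memory worsens the worst case (Theorem 2).** If $r\ge2$, $n\ge r+2$, and $l$ is sufficiently small relative to a small $\varepsilon$, then $N(\varepsilon)\ge c_r\varepsilon^{-2-\lfloor r/2\rfloor}$. With one stored point and $l\le\varepsilon/2$, we have $N(\varepsilon)\le1+1/\varepsilon$.
- **The exponent $n/(2n+2)$ is exact (Theorem 3).** This holds as $\varepsilon\to0$ for all fixed $n\ge2$, $r\ge1$ and $l>0$.

The examples satisfy the hypotheses of [14]. They depend on $\varepsilon$, use small $\gamma$, and move every stored point to the boundary of the epigraph. For each fixed $\gamma$, the rate $O(1/k)$ survives without any level-set assumption (Remark 2).

For $r=1$ the method is a nonmonotone line search with summable relaxation. The closest complexity results are those of Grapiglia and Sachs [9], whose upper bounds have the same order as for monotone searches. Galli et al. [7] study related equality searches on compact level sets. For bounded Armijo steps, level-set assumptions can be removed by quasi-Fejér arguments [4, 10]. For exact line search, [3, 8] give convex examples with nonconvergent iterates. I know of no published counterpart of the two lower bounds above.

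## 2 Problem Setting

We consider $\min\{f(x):x\in\mathbb R^n\}$, where $f$ is convex, $f'$ is $L$-Lipschitz, and some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$. Put $f^*=f(x^*)$. After scaling, $L=R=1$ unless stated otherwise, so $\varepsilon$ and $l$ are measured in units of $LR^2$. The letters $c,C$ denote positive constants depending only on their subscripts.

## 3 The Bundle Method and an Upper Bound

We write the method of [14] in terms of $t=\alpha/\gamma$, where $\alpha$ is the interpolation coefficient used there.

0. Fix $l>0$, $\gamma\in(0,L]$ and an integer $r\ge1$. Put $B_0=\{x_0\}$, $\eta_0=l$, and $\eta_k=l/k^2$ for $k\ge1$.

1. Let $x_k$ minimize $f$ on $B_k$, and put $g_k=f'(x_k)$.

2. For $b\in B_k$ and $0<t\le1/\gamma$ put
$$u=(1-\gamma t)b+\gamma tx_k-tg_k,\qquad \mu=(1-\gamma t)(f(b)+\eta_k)+\gamma tf(x_k)-\tfrac t2\|g_k\|^2.\tag{1}$$
Call $t$ *admissible* if $f(u)\le\mu$. Take the largest admissible $t$ for $b=x_k$, and any admissible $t$ for each other $b$.

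3. Let $w_k$ be the resulting point $u$ with the least value of $f$.

4. If $|B_k|=r$, delete a point of $B_k$ with the largest value. Add $w_k$ to obtain $B_{k+1}$, and repeat.

Bundles are counted with multiplicity, and the intersection sign in formula (9) of [14] is read as a union. The *maximal rule* takes the largest admissible $t$ for every $b$. Note that $\mu$ is nonincreasing in $t$, and that $\mu-f(u)$ is concave in $t$ and equals $\eta_k$ at $t=0$.

Put $\Delta_k=f(x_k)-f^*$. For given $n,r,l$, let $N(\varepsilon)$ be the supremum of $\min\{k:\Delta_k<\varepsilon\}$ over all problems of Section 2, all $\gamma\in(0,1]$, and all permitted choices.

**Lemma 1.** *Let $\bar\Delta_k=\max_{B_k}f-f^*$ and $k'=\max\{0,k-r\}$. Then*
$$\Delta_{k+1}\le f(w_k)-f^*\le\Delta_k+\eta_k-\tfrac12\|g_k\|^2,\qquad \bar\Delta_k\le\Delta_{k'}+\eta_{k'}.\tag{2}$$
*In particular, $\Delta_k\le H$ and $\sum_k\|g_k\|^2\le2H$, where $H=\frac12+3l$.*

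*Proof.* The step $t=1$ is admissible for $b=x_k$, which gives the first chain. Summing it gives the bounds involving $H$.

The bound on $\bar\Delta_k$ is immediate for $r=1$. For $r\ge2$ the sequence $\Delta_k$ is nonincreasing, so every point added at steps $k',\dots,k-1$ has error at most $\Delta_{k'}+\eta_{k'}$. This settles $k<r$. If $k\ge r$, these steps contain exactly $|B_{k'}|$ deletions. Each deletion removes a point violating the bound, as long as one remains. ∎

**Remark 1.** For $r=1$, convexity and (1) give the classical inequality (cf. [2])
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2t(\Delta_{k+1}-\eta_k),\qquad t\ge1.$$
Hence $N(\varepsilon)\le1+1/\varepsilon$ when $l\le\varepsilon/2$.

**Remark 2.** Put $W=f-f^*+\frac\gamma2\|\cdot-x^*\|^2$. Convexity gives
$$\Delta_k-\frac{\|g_k\|^2}{2\gamma}+\frac\gamma2\Big\|x_k-\frac{g_k}\gamma-x^*\Big\|^2\le\frac\gamma2\|x_k-x^*\|^2.$$
Thus every admissible step satisfies $W(u)\le(1-\gamma t)(W(b)+\eta_k)+\gamma tW(x_k)$, and so $\|x_k-x^*\|^2\le1+2H/\gamma$. The proof in [14] needs the level set only to bound this distance. Its $O(1/k)$ rate therefore holds for each fixed $\gamma$ without that assumption. The issue below is uniformity in $\gamma$.

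The next two lemmas limit the number of scales at which a convex function can have a small gradient and a large error. The first concerns convex separation in the sense of [1]. Its proof borrows Dudley's idea of viewing a convex set from a distance [6].

**Lemma 2.** *Let $d\ge1$, $0<\theta\le1$ and $y_1,\dots,y_m\in[-1,1]^d$. Suppose that each $y_j$, $j<m$, is at distance at least $\theta$ from the convex hull of the later points. Then $m\le C_d\theta^{-(d+1)/2}$.*

*Proof.* Let $Q_j=\operatorname{conv}\{y_j,\dots,y_m\}$. Choose a unit vector $\nu$ with $\langle\nu,y_j-y\rangle\ge\theta$ on $Q_{j+1}$. For $p=y_j+a\nu+z$ with $1\le a\le2$, $z\perp\nu$ and $\|z\|^2\le\theta$, we have
$$\operatorname{dist}(p,Q_{j+1})\ge a+\theta,\qquad \operatorname{dist}(p,Q_j)\le a+\theta/2.$$
These points fill a cylinder of volume $c_d\theta^{(d-1)/2}$ in $[-4,4]^d$. Since $Q_{j+1}\subset Q_j$, the integral of $\operatorname{dist}(\cdot,Q_j)$ over this cube grows by at least $c_d\theta^{(d+1)/2}/2$ with each $j$. The integral is at most $C_d$. ∎

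**Lemma 3.** *Let $x^*=0$, $f^*=0$ and $E>0$. Call $\rho>0$ critical if some $x$ satisfies*
$$\|x\|\le\rho,\qquad f(x)\ge\varepsilon,\qquad \rho\|f'(x)\|\le E.$$
*Let $J(E)$ count the integers $s$ for which $(2^{s-1},2^s]$ contains a critical number. Then $J(E)=0$ if $E<\varepsilon$, and $J(E)\le C_n(E/\varepsilon)^{n/2}$ if $n\ge2$.*

*Proof.* The first claim follows from $f(x)\le\langle f'(x),x\rangle$.

For each counted $s$ choose a witness $x^s$ with gradient $g^s$. Then $\|x^s\|\le2^s$ and $\|g^s\|\le2^{1-s}E$. Put $y^s=x^s/\|x^s\|_\infty$. Classify $s$ by its residue modulo 3, by a facet of $[-1,1]^n$ containing $y^s$, and by the integers $a,b\ge0$ with
$$2^a\varepsilon\le f(x^s)<2^{a+1}\varepsilon,\qquad 2^{s-b-1}<\|x^s\|_\infty\le2^{s-b}.$$
For $s<s'$ in one class, $\|x^{s'}\|_\infty\ge4\|x^s\|_\infty$ and
$$\langle g^s,x^{s'}\rangle\le\langle g^s,x^s\rangle+f(x^{s'})-f(x^s)\le2\langle g^s,x^s\rangle.$$
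Consequently
$$\langle g^s,y^s-y^{s'}\rangle\ge\tfrac12\langle g^s,y^s\rangle\ge\theta\|g^s\|,\qquad\theta=2^{a+b-2}\varepsilon/E.$$
The last inequality shows that a nonempty class has $\theta\le\sqrt n$. Apply Lemma 2 in the facet, with separation $\theta/\sqrt n$. The class has at most $C_n(2^{-a-b}E/\varepsilon)^{n/2}$ members. Summing over the classes finishes the proof. ∎

**Theorem 1.** *For $r\ge1$, $l>0$, $0<\varepsilon\le1/2$ and $n\ge2$,*
$$\ln N(\varepsilon)\le Cr\ln\frac{1+l}\varepsilon+\min\Big\{C\Big(\frac l\varepsilon\Big)^{1/2},\ C_n\Big(\frac l\varepsilon\Big)^{n/(2n+2)}\Big\}.$$
*In particular, $N(\varepsilon)\le\varepsilon^{-Cr}$ if $l\le\varepsilon$.*

*Proof.* Let $x^*=0$, $f^*=0$, and suppose that $\Delta_j\ge\varepsilon$ for $j<k$. Fix $E\ge\varepsilon/2$ and put
$$\rho_j=\max\{1,\|w_0\|,\dots,\|w_{j-1}\|\},\qquad A_j=E+\Delta_j,\qquad\bar A_j=E+\bar\Delta_j+\eta_j.$$
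Let $\chi_j=t\|g_j\|^2/2$ for the step that produces $w_j$. By (1),
$$\chi_j\le\bar A_j-A_{j+1},\qquad\rho_{j+1}\le\rho_j+2\chi_j/\|g_j\|.$$

Put $\bar\rho_j=\max\{\rho_j,E/\|g_j\|\}$. Since $\bar\rho_j\|g_j\|\ge\max\{\Delta_j,E\}\ge A_j/2$, we get $\rho_{j+1}\le\bar\rho_j(1+4\chi_j/A_j)$. The intervals $(\rho_j,\min\{\bar\rho_j,\rho_{j+1}\})$ are disjoint and consist of critical numbers. Hence
$$\ln\rho_k\le J(E)+4\sum_{j<k}\ln(1+\chi_j/A_j).$$

The arithmetic–geometric mean inequality gives $(A_j+\chi_j)A_{j+1}\le(A_j+\bar A_j)^2/4\le\bar A_j^2$. By (2), therefore,
$$1+\frac{\chi_j}{A_j}\le\frac{A_{j'}^2}{A_jA_{j+1}}\Big(1+\frac{2\eta_{j'}}E\Big)^2.$$
All $A_j$ lie in $[E,E+H]$, so the product of the first factors telescopes to at most $(1+H/E)^{2r+1}$. Also $\int_0^\infty\ln(1+a/x^2)\,dx=\pi\sqrt a$, which gives
$$\sum_j\ln(1+2\eta_{j'}/E)\le(r+1)\ln(1+2l/E)+\pi\sqrt{2l/E}.$$
Thus
$$\ln\rho_k\le J(E)+Cr\ln(1+H/E)+C\sqrt{l/E}.$$

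Since $\|g_j\|\ge\varepsilon/\rho_k$ for $j<k$, Lemma 1 gives $k\le2H\rho_k^2/\varepsilon^2$. Now apply Lemma 3. The choice $E=\varepsilon/2$ gives the first bound, which implies the second when $l\le\varepsilon$. For $l>\varepsilon$, the choice $E=\varepsilon(l/\varepsilon)^{1/(n+1)}$ gives the second. ∎

## 4 The Cost of Memory

Both lower bounds use the following form of smooth convex interpolation [5, 12].

**Lemma 4.** *Given $L>0$ and finitely many affine functions $\ell$, called pieces, put*
$$f(x)=\min_g\max_\ell\Big\{\ell(x)+\frac{\|g-\ell'\|^2}{2L}\Big\}.\tag{3}$$
*Then $f$ is convex, $f'$ is $L$-Lipschitz, and $f\ge\ell$ for every piece. The minimizing $g$ equals $f'(x)$. It is a convex combination of the gradients of the active pieces, meaning those that attain the maximum. If a piece $\hat\ell$ dominates at $x$, in the sense that*
$$\hat\ell(x)-\ell(x)>\|\hat\ell'-\ell'\|^2/(2L)\quad\text{for all }\ell\ne\hat\ell,$$
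*then $f=\hat\ell$ near $x$.*

*Proof.* The substitution $y=x-g/L$ shows that $f$ is the Moreau envelope of $\max_\ell\{\ell+\|\ell'\|^2/(2L)\}$. This gives convexity and the statements about $f'$. The inequality $f\ge\ell$ is clear from (3). For the last claim take $g=\hat\ell'$. ∎

In the next example the starting point stays in the bundle for $r$ steps. Its large value lets it travel far along a small gradient computed at another point, and this happens at every second step.

**Theorem 2.** *Let $r\ge2$ and $n\ge r+2$. For every $0<\varepsilon\le\varepsilon_0(r)$ there is a problem with bounded level sets on which, for all sufficiently small $l,\gamma>0$, the maximal rule needs at least $c_r\varepsilon^{-2-\lfloor r/2\rfloor}$ iterations. Hence, for $l\le l_0(\varepsilon,r)$,*
$$c_r\varepsilon^{-2-\lfloor r/2\rfloor}\le N(\varepsilon)\le\varepsilon^{-Cr}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound we work with $L=R^2=3$; rescaling divides errors by 9. Asymptotic notation refers to a parameter $\delta\to0$, with $r$ fixed.

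*Points and values.* Put $M=\lfloor r/2\rfloor$ and take orthonormal vectors $e_i,e_i'$ for $0\le i\le M$. Let
$$\phi_i=3^{-i}\delta,\qquad\rho_0=0,\qquad\rho_1=1/\delta,\qquad\rho_i^2=\rho_{i-1}^2/(32\delta)\quad(i\ge2).$$
Let $T=\lfloor\rho_M^2/(4\delta)\rfloor$, $\nu=1/(4T)$ and $x^*=-e_0+e_0'+e_1$. Define
$$\begin{aligned}
&x_0=0,\quad x_1=-e_0,&&f_0=1,\quad f_1=\delta,\\
&x_{2i}=x^*+\rho_ie_i+\tfrac18\rho_{i-1}e_{i-1}',&&f_{2i}=\phi_i&&(1\le i\le M),\\
&x_{2i+1}=x_{2i}-\tfrac14\rho_i(e_i+e_i'),&&f_{2i+1}=\tfrac34\phi_i&&(1\le i<M),\\
&x_{k+1}=x_k-\nu\rho_M(e_M+(-1)^ke_M'),&&f_{k+1}=f_k-\nu\phi_M&&(2M\le k<2M+T).
\end{aligned}$$
The values decrease strictly and end at $\frac34\phi_M$.

*The function.* Use the following pieces, where $1\le i\le M$:
$$\begin{aligned}
\ell_0(x)&=1+2(1-\delta)\langle e_0,x\rangle,\\
\ell_{2i-1}(x)&=f_{2i-1}-2(1-\phi_i)\langle x_{2i},x-x_{2i-1}\rangle/\|x_{2i}\|^2,\\
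\ell_{2i}(x)&=\phi_i\langle e_i+e_i',x-x^*\rangle/\rho_i,\\
\ell_{2M+1}(x)&=\phi_M\langle e_M-e_M',x-x^*\rangle/\rho_M-\nu\phi_M.
\end{aligned}$$
For $k>2M+1$, let $\ell_k$ denote $\ell_{k-2}$. Then $\ell_k(x_k)=f_k$.

Add the piece $\ell^\circ(x)=\frac\delta2(1-\langle e_0',x\rangle)$ and the constant $\phi_M/4$. To make the level sets bounded, add $\pm\delta x[i]-D$ for every coordinate, with $D$ so large that these pieces are negative at all listed points. Define $f$ by (3).

We check that $\ell_k$ dominates at $x_k$ and that the constant dominates at $x^*$. Every gradient except $\ell_0'$ is $O(\delta)$. At the listed points other than $x_0$, including $x^*$, the values are as follows.

- The piece $\ell_0$ equals $-1+2\delta$. The piece $\ell^\circ$ equals $\delta/2$ at $x_1$ and vanishes elsewhere.
- The piece $\ell_{2i-1}$ is negative except at $x_{2i-1}$. Indeed, at the other points $\langle x_{2i},x-x_{2i-1}\rangle\ge(1-o(1))\delta\|x_{2i}\|^2$. For $i=1$ this follows from $\langle e_1,x\rangle\ge1$. For $i\ge2$ it follows from $\langle x_{2i},x\rangle\ge0$ and $\langle x_{2i},x_{2i-1}\rangle=-(1+o(1))\rho_{i-1}^2/32$.
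- For $1\le i<M$, the piece $\ell_{2i}$ equals $\phi_i/2$ at $x_{2i+1}$. At any other point except $x_{2i}$, either it is nonpositive, or it equals $\frac38\phi_{i+1}$ while $f_k\ge\frac34\phi_{i+1}$.
- The pieces $\ell_{2M},\ell_{2M+1}$ are nonpositive at $x^*$ and at $x_k$ for $k<2M$. For $k\ge2M$ their values at $x_k$ are $f_k$ and $f_k-\nu\phi_M$, in some order.

At $x_0$, all pieces except $\ell_0$ are at most $O(\delta)$. Thus comparisons involving $\ell_0$ have gap at least $1-o(1)$, and domination requires only $2/3+o(1)$. Between $\ell_{2M}$ and $\ell_{2M+1}$ the gap is $\nu\phi_M$, which exceeds the required $\frac23\phi_M^2/\rho_M^2$. All remaining gaps are at least $c_r\delta$, against a requirement of $O(\delta^2)$.

So $f=\ell_k$ near $x_k$, and $x^*$ is a minimizer with $f^*=\phi_M/4$.

*The run.* Write $g_k=\ell_k'$. Let $b_k=x_0$ for odd $k<2M$, and $b_k=x_k$ otherwise. Substitution shows that, for some $t_k>0$,
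$$x_{k+1}=b_k-t_kg_k,\qquad f_{k+1}=f(b_k)-\tfrac12t_k\|g_k\|^2.$$
Set $l=\gamma=0$ in (1). For $b=b_k$, the function $\mu-f(u)$ vanishes at $t_k$ and has derivative $(\ell_{k+1}(b_k)-f(b_k))/t_k<0$ there.

For any other $x_j$ with $j\le k$, the height $\mu$ equals $f_{k+1}$ at $\tau=2(f_j-f_{k+1})/\|g_k\|^2$. We claim that
$$f(x_j-\tau g_k)>f_{k+1}.\tag{4}$$
In each case a single piece proves this.

- If $j=0$, then $g_k\perp e_0$, so $\ell_0$ remains equal to 1.
- If $j=1$, the $e_0'$-coordinate of $x_1-\tau g_k$ is at most $\delta$. Hence $\ell^\circ>\delta/3\ge f_{k+1}$ there.
- If $j\in\{2i,2i+1\}$ with $1\le i<M$, then $k\ge2i+1$ and $\langle g_k,e_i+e_i'\rangle\le0$. Hence $\ell_{2i}\ge\phi_i/2>f_{k+1}$ there.
- If $2M\le j<k$, then $g_{k+1}\perp g_k$ and $\ell_{k+1}(x_j)\ge f_k>f_{k+1}$.

Now let $l,\gamma\to0$. We show by induction that the $k$-th iterate tends to $x_k$. Because the values decrease strictly, the bundle consists of the last $\min\{k+1,r\}$ iterates. It contains the point corresponding to $b_k$, since $2M-1\le r-1$.

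For this point the largest admissible step tends to the simple root $t_k$. For every other point, (4) and concavity keep the largest admissible step below a fixed $\tau'<\tau$. Under the maximal rule its resulting value is $\mu$, which stays above $f_{k+1}$ by a fixed amount. The candidate tending to $x_{k+1}$ therefore wins.

For small $l,\gamma$, the first $T$ errors are thus at least $\phi_M/3$. Finally $T\ge c_r\delta^{-M-2}$, and we choose $\delta$ so that $\phi_M/27=\varepsilon$. ∎

**Remark 3.** Theorem 2 determines the exponent of $1/\varepsilon$ up to an absolute factor. Its exact value for $r\ge2$ is not determined here.

## 5 The Exact Rate in a Fixed Dimension

The next example has three stages. The iterates first bounce across a cone and move away geometrically. They then travel along a thin wedge while $\eta_k$ decreases. Finally they jam in a V-shaped valley, as in Wolfe's zigzag example [13]. The dimension enters through the first stage.

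**Lemma 5.** *Let $n,K\ge2$ and $s_1>0$. Put $P=\lceil K^{1/n}\rceil$, $\sigma=1/(20\sqrt nP)$ and $\theta=\sigma^2/2$. There are points $x_j=s_j(1,(-1)^jv_j)\in\mathbb R\times\mathbb R^{n-1}$, $1\le j\le K$, with*
$$0.895\le\langle v_i,v_j\rangle\le0.9,\qquad18\le s_{j+1}/s_j\le19,$$
*such that, for $j<K$, the vector $d_j=(x_j-x_{j+1})/s_j$ has the following properties:*

*(a) $\|d_j\|\le27$ and $\langle d_j,x_j\rangle=\theta s_j$;*

*(b) $\langle d_j,x_i\rangle\le\theta s_j/2$ for $i\ne j$, and $\langle d_j,x_i\rangle\le-17s_i$ if $i-j$ is odd;*

*(c) $\langle d_j,x\rangle\le0$ on the cone $\mathcal C=\{(s,z):\|z\|\le\|v_K\|s\}$.*

*Proof.* Take a Hamiltonian path with steps of length $\sigma$ in the grid $\sigma\{0,\dots,P-1\}^{n-2}$, which is a single point if $n=2$. Traverse it back and forth, repeating the endpoint at each turn. For $j<K$, let $p_j$ be the $j$-th point and $a_j=\lfloor(j-1)/P^{n-2}\rfloor$. Put $p_K=p_{K-1}$ and $a_K=a_{K-1}+1\le P^2$. Define
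$$v_j=\Big(\sqrt{0.9-2a_j\sigma^2-\|p_j\|^2},\ p_j\Big),\qquad\frac{s_{j+1}}{s_j}=q_j=\frac{1+\|v_j\|^2-\theta}{1-\langle v_j,v_{j+1}\rangle}.$$
Both $2a_j\sigma^2$ and $\|p_j\|^2$ are at most $1/400$. This gives the stated ranges and $\|v_{j+1}-v_j\|^2\le1.01\sigma^2$.

We have $d_j=(1-q_j,(-1)^j(v_j+q_jv_{j+1}))$, which yields (a) and the odd case of (b). For any $v$, write $\langle d_j,(1,(-1)^jv)\rangle=\theta-D_j(v)$. Expansion gives
$$2D_j(v)=(1+q_j)(\|v_j\|^2-\|v\|^2)+\|v_j-v\|^2+q_j(\|v_{j+1}-v\|^2-\|v_{j+1}-v_j\|^2).$$

If $\|v\|^2\le\|v_j\|^2-2\sigma^2$, then $D_j(v)\ge\theta$. This proves (c), and also (b) when $a_i>a_j$.

If $a_i=a_j$ and $i-j$ is even and nonzero, then $\|p_i-p_j\|^2\ge2\sigma^2$ and $\|p_i-p_{j+1}\|\ge\sigma$. Again $D_j(v_i)\ge\theta$.

Finally, for even $j-i\ge2$,
$$\langle d_j,x_i\rangle\le(21+40(j-i))\,18^{i-j}\,\theta s_j\le\theta s_j/2.\qquad∎$$

**Theorem 3.** *Fix $n\ge2$, $r\ge1$ and $l>0$. For $0<\varepsilon\le\varepsilon_0(n,r,l)$,*
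$$c_n(l/\varepsilon)^{n/(2n+2)}\le\ln N(\varepsilon)\le C_n(l/\varepsilon)^{n/(2n+2)}.$$
*Equivalently, the supremum of $\min_{j\le k}\Delta_j$ over problems, permitted choices and $\gamma\in(0,1]$ has exact order $l(\ln k)^{-2-2/n}$ as $k\to\infty$. The lower bound holds for the maximal rule and functions with bounded level sets.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, divide the objective by $l$. Then $l=R=1$, and $L>0$ is arbitrary but fixed. Apply Lemma 5 with $K\to\infty$, where $\sigma$ is as defined there and
$$m=\lceil60K/\sigma\rceil,\qquad h=\eta_m=m^{-2},\qquad s_1=m^2/4,\qquad\psi=1/(10\sqrt m).$$
Note that $h\ge c_nK^{-2-2/n}$ and $K=o(m)$.

**Step 1: reduction to $\gamma=0$.** The *limit method* uses (1) with $\gamma=0$ and takes, for each $b$, the positive root of $f(u)=\mu$. For $g_k\ne0$, the concave function $\mu-f(u)$ starts at $\eta_k>0$ and tends to $-\infty$. Its root is therefore unique and depends continuously on $(b,x_k,\gamma)$ near $\gamma=0$.

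We construct $f$ for which every run of the limit method satisfies
$$\Delta_k\ge h/2000\qquad(k\le2^K).\tag{5}$$
Any sequence of runs under the maximal rule with $\gamma\to0$ has a subsequence making the same discrete choices up to step $2^K$. By induction, this subsequence converges to a run of the limit method. Thus (5) implies $N(h/4000)>2^K$ in the present units, which proves the lower bound.

**Step 2: points and values.** Put $x_0=-x_1/\|x_1\|$. Let $s(x)$ be the first coordinate, and put
$$y(x)=\langle x,(0,v_K)\rangle/\|v_K\|,\qquad\xi(x)=|y(x)|-\psi s(x).$$
Then $(s,y)$ are orthonormal coordinates on a plane $\Pi$ containing $0$ and $x_K$. For $1\le j\le K$ we have $y(x_j)=(-1)^jy_j$ with $0.94s_j\le y_j\le0.95s_j$.

Continue with $x_j=(s_j,(-1)^jy_j)\in\Pi$ up to $j=m$. Writing $\xi_j=y_j-\psi s_j$, require
$$s_{j+1}-s_j=\psi(y_j+y_{j+1}),\qquad\xi_{j+1}=\xi_j-1\qquad(K\le j<m).$$
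Then $(1-\psi^2)y_{j+1}=(1+\psi^2)y_j-1$. For large $K$ we have $y_K\ge18^K$, while $m$ is polynomial in $K$. Hence $s_j$ and $y_j$ increase, $y_m/y_K\to e^{0.02}$, and $\xi_m/y_K\to1$. The ratios $y_j/s_j$ decrease for $j\ge K$, so these points lie in $\mathcal C$.

Put $S=s_m$, $Y=y_m$, $G=h/Y$ and $f_m=G\xi_m$. For large $K$,
$$0.019Y\le\psi S\le0.02Y,\qquad f_m=h-G\psi S\ge0.98h.\tag{6}$$
Let $\Gamma_m=G$, and for $K\le j<m$ set
$$\Gamma_j=\frac{2\eta_j}{(1+\psi^2)(y_j+y_{j+1})},\qquad f_j=f_{j+1}+\frac{\Gamma_j+\Gamma_{j+1}}2.$$
Then $\Gamma_j\ge(1+1/m)\Gamma_{j+1}$ and $f_K<h$. Choose any $2h\ge f_0>\dots>f_{K-1}\ge3h/2$. For $j<m$ define
$$g_j=2(\eta_j+f_j-f_{j+1})\frac{x_j-x_{j+1}}{\|x_j-x_{j+1}\|^2},\qquad\ell_j(x)=f_j+\langle g_j,x-x_j\rangle.\tag{7}$$

**Step 3: the function.** Apply Lemma 4 to $\ell_0,\dots,\ell_{m-1}$, the constant $h/2000$, and the four pieces
$$\alpha^\pm=G(\pm y-\psi s),\qquad\beta^\pm=G(\pm\tfrac34y+\tfrac18\psi s).$$
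Also include $\pm hx[i]-D$, with $D$ so large that these pieces are negative at $x_0,\dots,x_m$ and on $\mathcal C\cap\{s\le4S\}$. Let $\ell_m$ be the piece $\alpha^\pm$ with sign $(-1)^m$, and put $g_m=\ell_m'$.

All gradients are $O(h)$. Call $\ell_K,\dots,\ell_{m-1},\alpha^\pm,\beta^\pm$ the *late* pieces. Their gradients are $O(1/Y)$.

For $1\le j<K$, Lemma 5 gives
$$\tfrac12\langle g_j,x_j\rangle\ge\theta/(27K)^2\ge2h\ge f_j,\qquad\langle d_j,x_0\rangle\le27\le\theta s_j/2.$$
By (b) and (c), the piece $\ell_j$ is therefore nonpositive on $\mathcal C$ and at every $x_i$ with $i\ne j$. The same holds for $\ell_0$, because $\|g_0\|\ge4h$ and $\langle x_0,x\rangle\le0$ at those points.

For $K\le j\le m$ we have $g_j=G_j(-\psi,(-1)^j)\in\Pi$, where $G_j=\Gamma_j(1+O(1/Y))$ and $G_m=G$. Put $\lambda_j(\xi)=f_j+G_j(\xi-\xi_j)$. Then $\ell_j(x)\le\lambda_j(\xi(x))$ and $\lambda_m(\xi)=G\xi$.

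The difference $\lambda_j-\lambda_{j+1}$ is increasing in $\xi$. It is at least $G/(3m)$ at $\xi_j$ and at most $-G/(3m)$ at $\xi_{j+1}$. Telescoping gives, for indices in $[K,m]$,
$$\lambda_j(\xi_i)\le f_i-\frac G{3m}\quad(i\ne j),\qquad\lambda_j(\xi)\le G\xi-\frac G{3m}\quad(j<m,\ \xi\le\xi_m).\tag{8}$$
For $i<K$ we have $\xi(x_i)\le Y/17$, so these pieces and $\alpha^\pm$ are at most $h/17$ at $x_i$. Moreover, $\beta^\pm\le0.76h$ at every $x_i$, and the piece $\alpha^\pm$ other than $\ell_m$ is negative at $x_m$. At the origin all nonconstant pieces are nonpositive.

Since $h^2=o(h)$ and $Y^{-2}=o(G/m)$, each $\ell_j$ dominates at $x_j$, and the constant dominates at the origin. So $x^*=0$ is a minimizer, $f^*=h/2000$, and $\|x_0-x^*\|=1$.

**Step 4: the first $m$ iterations.** For $1\le k<m$ we have
$$\langle g_{k+1},x_i-x_k\rangle>0\qquad(i\le k+1,\ i\ne k).\tag{9}$$
If $k+1<K$, this follows from Lemma 5(a), (b) and $27\|x_i\|\le3s_k$ for $i<k$. If $k+1\ge K$, then $\langle g_{k+1},x_k\rangle=-G_{k+1}(y_k+\psi s_k)$. Earlier points have smaller $s$ and $|y|$, and $\xi_{k+1}>0$, so (9) holds again. Taking $i=k+1$ shows that $\langle g_{k+1},g_k\rangle<0$.

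Suppose the run has followed $x_0,\dots,x_k$. By (7), the candidate from $x_k$ is $x_{k+1}=x_k-t_kg_k$. Suppose a candidate $u=x_i-tg_k$ with $i<k$ had $f(u)\le f_{k+1}$. Since $f_i>f_k$, this forces $t>t_k$. But then
$$f(u)\ge f_{k+1}+\langle g_{k+1},x_i-x_k\rangle-(t-t_k)\langle g_{k+1},g_k\rangle>f_{k+1},$$
a contradiction. Hence the run follows $x_0,\dots,x_m$. The bundle $B_m$ consists of the last $r$ of these points. They lie in $\Pi$ and have $s=(1+o(1))S$.

**Step 5: the valley.** Let
$$\Omega=\{x\in\Pi:S/2\le s(x)\le4S,\ f(x)\le f_m\}.$$
On $\Omega$ we have $\xi\le\xi_m$, and hence $\Omega\subset\mathcal C$ because $Y=o(S)$. Also $f\ge G\psi S/16>h/1000$ there.

The quadratic terms in (3) are $O(h^2)$, so only late pieces can be active on $\Omega$. Their quadratic terms are then $O(Y^{-2})$, and (8) leaves only $\alpha^\pm$ and $\beta^\pm$. This gives three facts on $\Omega$.

(i) If $|y|\ge1$, then $f'=(g_s,g_y)\in\Pi$, with $\frac34G\le g_y\operatorname{sign}y\le G$ and $-G\psi\le g_s\le G\psi/8$.

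(ii) If $|y|<1$, then $f\le G\psi s/8+2G$.

(iii) If $f\ge0.3h$, then $f=G\xi$ and $f'=G(-\psi,\operatorname{sign}y)$.

For (i), note that pieces with the wrong sign cannot be active. For (iii), an active $\beta^\pm$ would imply $|y|\le\frac92\psi s+o(1)$ and hence $f\le\frac72G\psi s+o(h)<0.3h$.

We prove the following by induction for $m\le k\le2^K$: *the bundle $B_k$ lies in $\Pi\cap\{S/2\le s\le4S\}$, it meets $\Omega$, and all its points in $\Omega$ have $|y|\ge1$.* This holds for $k=m$. It implies $x_k\in\Omega$, and hence (5). Assume it up to some $k<2^K$.

*The range of $s$.* A move at step $j\in[m,k]$ from $b$ to $u=b-tg_j$ stays in $\Pi$. Put $\chi=t\|g_j\|^2/2=f(b)+\eta_j-f(u)$. By (i), $t\le4\chi/G^2$, so the change in $s$ lies in $[-\psi\chi/(2G),\,4\psi\chi/G]$.

Every $b\in B_i$ with $m\le i\le k+1$ descends from some $b^0\in B_m$ by such moves at distinct steps. Summing along them gives
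$$-\frac{\psi X}{2G}\le s(b)-s(b^0)\le\frac{4\psi X}G,\qquad X=f(b^0)-f(b)+\sum_{j=m}^{i-1}\eta_j.\tag{10}$$
Here $X\le(1+o(1))mh$, so $\psi X/G\le0.55S$ by (6). Thus $S/2\le s\le4S$ on $B_{k+1}$.

*Avoiding the axis.* Suppose that $w_k=b-tg_k\in\Omega$ has $|y(w_k)|<1$. Then $t|g_y|\le|y(b)|+1$, where $(g_s,g_y)=g_k$. Using (i), (ii) and $f(b)\ge\beta^\pm(b)$, we obtain
$$\eta_k=\tfrac t2\|g_k\|^2+f(w_k)-f(b)\le(\tfrac12+\psi^2)G(|y(b)|+1)-\tfrac34G|y(b)|+2G\le3G.$$
This is impossible, since $\eta_k\ge4^{-K}$ and $G\le18^{-K}$.

*Staying below $f_m$.* For $r\ge2$ the best value never increases. Let $r=1$, and suppose that $f(x_{k+1})>f_m$. Let $x'=x_k-tg_k$ be the last point of $[x_k,x_{k+1}]$ with value $f_m$. The height $\mu$ at $x'$ exceeds $f_m$, so
$$\tfrac t2\|g_k\|^2<f(x_k)+\eta_k-f_m.\tag{11}$$
We have $x'\in\Omega$ and $\langle f'(x'),g_k\rangle\le0$. By (i) and (iii), $y(x')$ and $y(x_k)$ have opposite signs, and $|y(x')|=\xi_m+\psi s(x')$. The left side of (11) is therefore at least
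$$\tfrac12|g_y|\big(|y(x_k)|+|y(x')|\big).$$

If $f(x_k)<0.3h$, this quantity is at least $\frac38f_m$. Then (11) gives $\frac{11}8f_m<1.3h$, contrary to (6).

If $f(x_k)\ge0.3h$, then (iii) applies at $x_k$ and $s(x')\ge s(x_k)$. The quantity is at least $\frac12(f(x_k)+f_m)+G\psi s(x_k)$. Combining (11), (6) and (10), we get
$$\tfrac12(f_m-f(x_k))+h-\eta_k<G\psi(S-s(x_k))\le\frac{\psi^2}2\Big(f_m-f(x_k)+\sum_{j=m}^{k-1}\eta_j\Big).$$
But $\sum_{j=m}^{k-1}\eta_j\le2(1/m-1/k)\le2m(h-\eta_k)$ and $\psi^2m=0.01$. So the right side is at most the left side, a contradiction.

This completes the induction and proves (5). ∎
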